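# Sharp width bounds for shallow complex-valued neural networks in all dimensions and orders of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geuchen and Voigtlaender proved that shallow complex-valued neural networks with $m$ neurons and a smooth, non-polyharmonic activation approximate $C^k$-functions of $n$ complex variables with error $c(n,k)\,m^{-k/(2n)}$, where $c(n,k)^{1/k}\le e^{Cn}k^2$. Under the same hypotheses, we show that $(C\Lambda)^{2n}$ neurons give error $\varepsilon$, where $\Lambda=\Lambda(\varepsilon,n,k)$ is explicit and $C$ is absolute. This covers all $n$, all $1\le k\le\infty$ and all accuracies, and it is optimal up to the value of $C$ for continuous weight selection. For $k\gg n\gg1$ we also identify the asymptotic constant, which is $(2/\pi+o(1))^k$. If both the activation and the weights are unrestricted, the optimal width is $(\Theta(\Lambda))^{2n-2}$. No locally bounded activation avoids the curse of dimensionality, even for $k=\infty$.

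## 1 Introduction

Complex-valued neural networks (CVNNs) are natural models for data with an amplitude and a phase. Shallow CVNNs with a continuous activation are universal exactly when the activation is not polyharmonic [2]. The main theorem of Geuchen and Voigtlaender [1, Theorem 3.2] makes this quantitative. If the activation is smooth and non-polyharmonic on some open set, then one first layer of $m$ neurons approximates every $f\in C^k$ on $\Omega_n=[-1,1]^n+i[-1,1]^n$ with error
$$c(n,k)\,m^{-k/(2n)}\|f\|_{C^k},$$
and the output weights depend linearly on $f$.

The exponent is optimal, but the constant is raised to the power $2n/k$ when one solves for $m$. For fixed $k$ and fixed accuracy, the bounds in [1] therefore leave the required width anywhere between $e^{cn}$ and $e^{Cn^2}$. Moreover, the lower bound assumes continuous weight selection.

We close this gap with bounds that are uniform in dimension, smoothness and accuracy. Their common scale $\Lambda$ is defined in (2.1). For example, at fixed accuracy and fixed $k\ge2$, the width is $n^ne^{O(n)}$. This holds for every continuous activation covered by [1], including the modReLU and the complex cardioid, whether or not the weights are selected continuously.

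| | Activation | Weight selection | Result |
|---|---|---|---|
| Theorem 3.2 | as in [1] | linear in samples | $(C\Lambda)^{2n}$ neurons suffice |
| Theorem 3.4 | as in [1] | linear | asymptotic constant $(2/\pi+o(1))^k$ for $k\gg n\gg1$ |
| Theorem 4.1 | arbitrary | continuous | $(c\Lambda)^{2n}$ are needed |
| Theorem 4.2 | locally bounded, Borel | unrestricted | $\max\{(c\Lambda)^{2n-2},ce^{cn}\}$ are needed |
| Theorem 4.3 | one special function | unrestricted | $(C\Lambda)^{2n-2}$ suffice |

*Table 1: Summary of the results. The constants $c,C$ are absolute.*

### 1.1 Related Work

**Real-valued networks.** The rate $m^{-k/d}$ in dimension $d$, and the emulation of polynomials by difference quotients, are due to Mhaskar [4]. The real analogue of Theorem 3.1 appears in [5]. Recent work on prescribed first layers, such as [6], concerns the order in $m$. Maiorov [7] bounded ridge approximation from below by counting sign patterns of moments, and we follow that strategy. Eldan and Shamir [8] proved an exponential lower bound for a particular target in a weighted $L^2$-norm on $\mathbb R^d$.

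**Complex-valued networks.** Geuchen, Salanevich, Schavemaker and Voigtlaender [3] showed that the best rate over all activations is $m^{-k/(2n-2)}$ on the unit ball, with unspecified constants depending on $n$ and $k$. Theorems 4.2 and 4.3 determine this dependence on the cube.

**High-dimensional recovery.** Novak and Woźniakowski [10] proved the curse of dimensionality for $k=\infty$ and linear information. The closest result to ours is due to Krieg [9]. For even $k$ and small $\varepsilon$, he showed that uniform recovery on the $d$-dimensional cube takes $(\Theta_k(\sqrt d\,\varepsilon^{-1/k}))^d$ samples. For odd $k\ge3$, his upper bound has $d^{(k+1)/(2k)}$ in place of $\sqrt d$. Our induction over dimension and smoothness is related to his Lemma 3. It also closes the gap for odd $k$ and gives the sharp dependence on $k$.

## 2 Preliminaries

**Shallow networks.** As in [1], $\mathcal F^\phi_{n,m}$ is the set of first layers $\Phi(z)=(\phi(\rho_j^Tz+b_j))_{j=1}^m$ with $\rho_j\in\mathbb C^n$ and $b_j\in\mathbb C$. A network with $m$ neurons is a function $\sigma^T\Phi$ with $\sigma\in\mathbb C^m$. We call $\phi:\mathbb C\to\mathbb C$ *admissible* if, on some non-empty open set $U$, it is smooth in the real sense and is annihilated by no power of the Laplacian.

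**Approximation.** We put $d=2n$ and identify $\Omega_n$ with $Q=[-1,1]^d$. The supremum norm is $\|\cdot\|$, and
$$\|f\|_{C^k}=\sup_{|\alpha|\le k}\|\partial^\alpha f\|,\qquad k\in\mathbb N\cup\{\infty\}.$$
For $k=\infty$, the space $C^k$ consists of the functions for which this norm is finite. Let $e_\phi(m,n,k)$ be the infimum of
$$\sup_{\|f\|_{C^k}\le1}\|f-\sigma(f)^T\Phi\|$$
over $\Phi\in\mathcal F^\phi_{n,m}$ and linear maps $f\mapsto\sigma(f)$ that are continuous for $\|\cdot\|$. This is the quantity bounded in [1, Theorem 3.2].

**The scale $\Lambda$.** Set $\gamma_1=d$, and $\gamma_k=\sqrt{1+d/k}$ for $2\le k\le\infty$. For $0<\varepsilon<1$, define
$$\Lambda=\gamma_k\,\varepsilon^{-1/k}+\omega\Big(\frac{\ln(1/\varepsilon)}{d}\Big),\qquad \omega(u)=\frac{u}{\ln(e+u)},\tag{2.1}$$
with $1/\infty=0$. The letters $c,C$ denote positive absolute constants whose values may change.

**Wirtinger derivatives.** We write $\partial,\bar\partial$ for the Wirtinger derivatives.

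**Proposition 2.1** ([1, Proposition 2.1]). *If $\phi$ is admissible and $L\in\mathbb N$, there is $b\in U$ with $\partial^j\bar\partial^l\phi(b)\ne0$ for all $j,l\le L$.*

## 3 Main results

Complete proofs of the theorems in this section are in Appendices A and B. We first emulate the space $\Pi_L$ of complex polynomials of total degree at most $L$ in the $d$ real coordinates.

**Theorem 3.1.** *Let $\phi$ be admissible, $L\in\mathbb N$, $\delta>0$ and $N=\binom{L+2n}{2n}$. There are $\Phi\in\mathcal F^\phi_{n,N}$ and a linear map $\sigma:\Pi_L\to\mathbb C^N$ with $\|p-\sigma(p)^T\Phi\|\le\delta\|p\|$ for all $p\in\Pi_L$.*

Our main upper bound is the following.

**Theorem 3.2.** *Let $n\in\mathbb N$, $k\in\mathbb N\cup\{\infty\}$, $\varepsilon\in(0,1)$ and $m\ge(C\Lambda)^{2n}$. For every admissible $\phi$ there are $\Phi\in\mathcal F^\phi_{n,m}$, points $z_1,\dots,z_m\in\Omega_n$ and a matrix $W\in\mathbb C^{m\times m}$ such that $\sigma(f)=W(f(z_j))_{j=1}^m$ satisfies*
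$$\|f-\sigma(f)^T\Phi\|\le\varepsilon\|f\|_{C^k}\qquad\text{for all }f\in C^k(\Omega_n;\mathbb C).$$

*Sketch of proof.* In each coordinate we split the identity into an operator of norm one and corrections, each of which uses at least two derivatives. At most $k/2$ coordinates can then carry a correction, and counting them gives the factor $\sqrt{d/k}$. A separate operator of norm $1+O(1/d)$ handles three derivatives. The result is a polynomial of total degree $O(d\Lambda)$, to which Theorem 3.1 applies. ∎

In the form used in [1], the bound reads as follows.

**Corollary 3.3.** *Let $k<\infty$ and $\Gamma=\gamma_k+\omega(k/d)$. For every admissible $\phi$ and all $m\in\mathbb N$,*
$$e_\phi(m,n,k)\le(C\Gamma)^k\,m^{-k/(2n)}.$$

*Proof.* Since $\omega(u)$ increases and $\omega(u)/u$ decreases, $\omega(u)\le\omega(v)e^{u/v}$. Taking $v=k/d$ gives $\Lambda\le\Gamma\varepsilon^{-1/k}$. Apply Theorem 3.2 with $\varepsilon=(C\Gamma)^km^{-k/d}$, or take $\sigma=0$ if this number is at least one. ∎

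For very smooth targets in high dimension we can identify the leading constant.

**Theorem 3.4.** *Let $n\ge2$, $2n\le k<\infty$, and let $\phi$ be admissible. Put $\kappa_m=m^{1/(2n)}e_\phi(m,n,k)^{1/k}$. Then*
$$\frac2\pi\le\liminf_{m\to\infty}\kappa_m\le\limsup_{m\to\infty}\kappa_m\le\frac2\pi+C\Big(\frac{\ln n}{n}+\frac nk\ln\frac kn\Big).$$

*Sketch of proof.* Here we emulate plane waves instead of a full polynomial space. Their frequencies can be moved onto a fixed family of complex lines at almost the Nyquist density. All waves on one line share the same neurons. ∎

**Remark 3.5.** The sampling operator behind Theorem 3.2 exists in every real dimension $d$. Since $\Gamma\le C_k\sqrt d$ for $k\ge2$, it shows that Krieg's lower bound [9, Theorem 2] is sharp for odd $k\ge3$. Rescaling his cube $[0,1]^d$ to $Q$ only decreases derivatives.

## 4 Optimality of the bounds

Throughout this section, $k\in\mathbb N\cup\{\infty\}$ and $0<\varepsilon\le1/2$. The proofs are in Appendices C and D.

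**Continuous weight selection.** We use the framework of DeVore, Howard and Micchelli [11].

**Theorem 4.1.** *Let $\mathcal A:C^k(\Omega_n;\mathbb C)\to\mathbb C^m$ be continuous for some norm, and let $\mathcal M$ map $\mathbb C^m$ to functions on $\Omega_n$. If $\|f-\mathcal M(\mathcal A(f))\|\le\varepsilon$ whenever $\|f\|_{C^k}\le1$, then $m\ge(c\Lambda)^{2n}$.*

A network with $m$ neurons has $(n+2)m\le2^{2n}m$ parameters. Hence the same bound, with a smaller $c$, holds for its width.

**Discontinuous weight selection.** Dropping continuity and optimizing the activation lowers the exponent by exactly two and leaves the scale $\Lambda$ unchanged.

**Theorem 4.2.** *Let $n\ge2$, and let $\phi$ be any locally bounded Borel function. Suppose that every $f$ with $\|f\|_{C^k}\le1$ is within $\varepsilon$ of a network with $m$ neurons. Then*
$$m\ge\max\{(c\Lambda)^{2n-2},\,ce^{cn}\}.$$

*Sketch of proof.* We construct targets whose moments against $(c\Lambda)^d$ polynomials of coordinatewise degree $O(\Lambda)$ take every sign pattern. Integration by parts on the cube confines the moments of one neuron to a space of dimension $O(2^dd^2\Lambda^2)$, whatever the activation. This space depends polynomially on the inner weights, so the available sign patterns can be counted. ∎

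**Theorem 4.3.** *There is an admissible $\phi\in C^\infty(\mathbb C;\mathbb C)$ such that, for all $n\ge2$, $k$ and $\varepsilon$, every $f$ with $\|f\|_{C^k}\le1$ is within $\varepsilon$ of a network with at most $(C\Lambda)^{2n-2}$ neurons.*

## 5 Tractability in terms of the input dimension

In [1, Section 5] the error bound is written as $(\tilde c\,m)^{-k/(2n)}$, and the best $\tilde c$ is placed between $e^{-Cn^2}k^{-4n}$ and $16\cdot2^{-n}$. The next result gives $\tilde c=(\Theta(\Gamma))^{-2n}$.

**Corollary 5.1.** *For admissible $\phi$ and $k<\infty$,*
$$(c\Gamma)^k\le\sup_m m^{k/(2n)}e_\phi(m,n,k)\le(C\Gamma)^k.$$

*Proof.* The upper bound is Corollary 3.3. Write the supremum as $K^k$. Every linear functional vanishes on some nonzero $f=a+bx_1$, and $\|f\|_{C^k}=\|f\|$ for such $f$. Taking $m=1$ thus gives $K\ge1$. With $m=\lceil(3K)^d\rceil\le(6K)^d$, the error is below $\varepsilon=e^{-k}$. For this $\varepsilon$ we have $\Lambda\ge\Gamma$, so Theorem 4.1 gives $6K\ge c\Gamma$. ∎

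Now let $\phi$ be continuous and admissible, and let $m_\phi$ be the least width that achieves a fixed $\varepsilon\le1/2$ with unrestricted weights. Theorems 3.2 and 4.2 give, uniformly in $k$,
$$\ln m_\phi=\begin{cases}2n\ln n+O_\varepsilon(n),&k=1,\\ n\ln(1+2n/k)+O_\varepsilon(n),&2\le k\le\infty.\end{cases}$$
The growth is therefore superexponential exactly when $k=o(n)$. By Theorem 4.2, it is always at least exponential.

## 6 Limitations

Outside the regime of Theorem 3.4, we determine $m^{1/(2n)}$ only up to an absolute factor. The weights are not bounded, and we do not study training. For a given activation and unrestricted weights, our bounds do not locate the exponent between $2n-2$ and $2n$.

## 7 Conclusion

The single scale $\Lambda$ governs the width of shallow CVNNs for all dimensions, orders of smoothness and accuracies. Every admissible activation attains it with a fixed first layer and a linear sampling rule. Other activations and discontinuous rules can only reduce the exponent from $2n$ to $2n-2$.

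## A Postponed proof for polynomials

*Proof of Theorem 3.1.* We use the argument of [1, 4] with forward differences. Take $b$ from Proposition 2.1 and put $\psi_z(w)=\phi(w^Tz+b)$. The chain rule gives
$$\partial_w^\alpha\bar\partial_w^\beta\psi_z(0)=z^\alpha\bar z^\beta\,(\partial^{|\alpha|}\bar\partial^{|\beta|}\phi)(b).$$
Thus each monomial of degree at most $L$ is a fixed linear combination of real derivatives $\partial^\mu\psi_z(0)$ with $|\mu|\le L$.

The forward difference quotient of order $\mu$ and step $\tau$ converges to $\partial^\mu\psi_z(0)$ as $\tau\to0$, uniformly in $z\in\Omega_n$. It uses only the $N$ neurons $z\mapsto\psi_z(\tau l)$ with $l\in\mathbb N_0^d$ and $|l|\le L$. Define $\sigma$ on monomials by these quotients and extend it linearly. Since $\Pi_L$ is finite-dimensional, a small $\tau$ gives the claim. ∎

## B Postponed proofs for $C^k$-functions

Enumerate points $t_0,t_1,\dots$ so that $\{t_0,\dots,t_N\}=\{\cos(\pi l/N):0\le l\le N\}$ whenever $N$ is a power of two. An operator on $C([-1,1]^d)$ has *size* $L$ if it can be written as
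$$f\mapsto\sum_{l\in\mathbb N_0^d,\ |l|\le L}f(t_{l_1},\dots,t_{l_d})\,p_l$$
with real $p_l\in\Pi_L$. Sizes add under tensor products.

For real operators it suffices to estimate the error on real functions, because the estimate can be applied to $\operatorname{Re}(e^{i\vartheta}f)$ for each $\vartheta$. We also use the identity
$$I-B^{\otimes d}=\sum_{i=1}^dB^{\otimes(i-1)}\otimes(I-B)\otimes I^{\otimes(d-i)}.\tag{B.1}$$

### B.1 Univariate operators

Fix a power of two $M\ge2$ and put $h=4/M$.

**Lemma B.1.** *There is an operator $J$ on $C([-1,1])$ of size $M$ and norm one with*
$$\|g-Jg\|\le h\|g'\|,\qquad\|g-Jg\|\le h^2\|g\|_{C^2}.$$
*For each $j\ge1$ there is an operator $U_j$ of size $4(M+j)$ and norm at most $3$ with*
$$\|g-U_jg\|\le4h^i\|g^{(i)}\|\qquad(1\le i\le j+2).$$

*Proof.* For an even trigonometric polynomial $K$ of degree less than $N$, consider
$$\frac1{2N}\sum_{l=0}^{2N-1}g(\cos\theta_l)K(\theta-\theta_l),\qquad\theta_l=\pi l/N.$$
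This is even in $\theta$, hence a polynomial in $x=\cos\theta$. For $N$ a power of two it defines an operator of size $N$. The underlying quadrature is exact for degrees less than $2N$.

For $J$, take $N=M$ and the Fejér–Korovkin kernel of degree $M-1$. It is nonnegative, with $\hat K(0)=1$ and $\hat K(1)=r=\cos(\pi/(M+1))$. Thus $Jg(x)=\mathbb E g(\cos\Theta)$ for a random node $\Theta$ with $\mathbb Ee^{i\Theta}=re^{i\theta}$. Consequently
$$|\mathbb E\cos\Theta-x|\le1-r\le5M^{-2},\qquad\mathbb E(\cos\Theta-x)^2\le2(1-r).$$
The Cauchy–Schwarz inequality and Taylor's formula give the two bounds for $J$.

Next, some polynomial of degree at most $M+i-2$ is within $h^i\|g^{(i)}\|$ of $g$. For $i=1$, take $Jg$. For the induction step, choose a polynomial $p$ whose derivative approximates $g'$. Then $p+J(g-p)$ is within $h\|g'-p'\|$ of $g$.

For $U_j$, let $N$ be the least power of two with $N\ge2(M+j)$. Take $K=2F_N-F_{N/2}$, where $F_N$ is the Fejér kernel of degree $N-1$. The resulting operator has norm at most $3$ and reproduces polynomials of degree $N/2$. Its error is therefore at most four times the best error of degree $M+j$. ∎

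### B.2 A Jackson inequality with absolute constants

**Proposition B.2.** *For all $d,k\in\mathbb N$ there is an operator $A_k^d$ of size $4d(M+1)+4k$ with*
$$\|f-A_k^df\|\le(C\gamma_k/M)^k\|f\|_{C^k}.$$

*Proof.* Let $E_k(d)$ be the worst error of $A_k^d$ on the unit ball of $C^k$. For $d=0$ we use the identity on scalars, so $E_k(0)=0$.

*Orders one and two.* Take $A_1^d=A_2^d=J^{\otimes d}$. By (B.1), $E_1(d)\le dh$ and $E_2(d)\le dh^2$. This settles $k=1$.

*Order three.* Put $\delta=h\sqrt d$. We show that $E_3(d)\le C_0\delta^3$ for an absolute $C_0\ge1$. If $\delta>1$, take $A_3^d=0$. Otherwise fix a smooth probability density $\chi$ supported in $(-1,1)$ and set
$$Sg(x)=\int g((1-\delta)x+\delta u)\chi(u)\,du.$$
Moving derivatives onto $\chi$ gives $\|Sg\|_{C^2}\le C\delta^{-2}\|g\|$. The identity $(Sg)^{(i)}=(1-\delta)^iS(g^{(i)})$ gives $\|g-Sg\|_{C^2}\le4\delta\|g\|_{C^3}$.

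Define $B=J+(U_1-J)SU_1$, which has size $4(M+1)$. Since $\|(U_1-J)g\|\le5h^2\|g\|_{C^2}$, we have
$$\|B\|\le1+Ch^2\delta^{-2}=1+C/d.$$
Moreover,
$$g-Bg=(g-U_1g)+(U_1-J)(g-SU_1g),$$
and $\|g-SU_1g\|_{C^2}\le(4\delta+C\delta^{-2}h^3)\|g\|_{C^3}$. As $h\le\delta$, it follows that $\|g-Bg\|\le Ch^2\delta\|g\|_{C^3}$. For $A_3^d=B^{\otimes d}$, (B.1) yields $E_3(d)\le C_0dh^2\delta=C_0\delta^3$.

*Orders $k\ge4$.* Put $\Delta_2=U_2-J$, and $\Delta_j=U_j-U_{j-1}$ for $j\ge3$. Then $\|\Delta_jg\|\le8h^j\|g\|_{C^j}$. Define recursively
$$A_k^d=J\otimes A_k^{d-1}+\sum_{j=2}^{k-2}\Delta_j\otimes A_{k-j}^{d-1}.$$
The size bound follows by induction, and
$$I-A_k^d=J\otimes(I-A_k^{d-1})+\sum_{j=2}^{k-2}\Delta_j\otimes(I-A_{k-j}^{d-1})+(I-U_{k-2})\otimes I.$$
Derivatives in the first variable commute with sampling in the others, and $\|\partial_1^if\|_{C^{k-j}}\le\|f\|_{C^k}$ for $i\le j$. Hence
$$E_k(d)\le E_k(d-1)+8\sum_{j=2}^{k-2}h^jE_{k-j}(d-1)+4h^k.$$

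For fixed $0<t\le1/2$ we claim that
$$E_k(d)\le C_0(h/t)^ke^{20dt^2}\qquad(k\ge2,\ d\ge0).$$
For $k=2,3$, this follows from $(dt^2)^{k/2}\le e^{20dt^2}$. For $k\ge4$, it follows by induction on $d$, because
$$1+8\sum_{j\ge2}t^j+4t^k\le1+20t^2.$$
Finally choose $t=1/(2\gamma_k)$. Then $dt^2\le k/4$, so $E_k(d)\le C_0(2e^5\gamma_kh)^k$. ∎

### B.3 Proof of Theorem 3.2

Choose a power of two $M\in[C_1\Lambda,2C_1\Lambda)$, where $C_1$ is a large absolute constant. Put $j=\min\{k,dM\}$ and $A=A_j^d$. This operator has size $L=12dM$. We claim that
$$\|f-Af\|\le\tfrac\varepsilon2\|f\|_{C^k}.\tag{B.2}$$

If $j=k$, this follows from $M\ge C_1\gamma_k\varepsilon^{-1/k}$. Otherwise $j=dM$ and $\gamma_j\le2$, so the error factor is at most
$$(C/M)^{dM}\le\tfrac12M^{-dM/2}.$$
Put $u=\ln(1/\varepsilon)/d$. For large $C_1$ we have $M\ge C_1(1+\omega(u))\ge\sqrt{e+u}$. Hence $M\ln M\ge C_1u/2\ge2u$, which proves (B.2).

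Now apply Theorem 3.1 with $\delta=\varepsilon/4$ to $Af$, noting that $\|Af\|\le2\|f\|_{C^k}$. The numbers of neurons and of samples are both
$$\binom{L+d}{d}\le\big(e(1+L/d)\big)^d\le(C\Lambda)^d.$$
For larger $m$, pad $W$ with zeros. ∎

### B.4 Proof of Theorem 3.4

**Lemma B.3.** *Let $n\ge2$ and $0<\eta\le1/100$. There is $c_0=c_0(d,\eta)>0$ such that, for all sufficiently large $\lambda$ and every admissible $\phi$, some first layer with at most*
$$Cd^3\eta^{-2}\big((1+7\eta)\,2\lambda/\pi\big)^d\tag{B.3}$$
*neurons approximates every $e^{i\xi\cdot x}$ with $\xi\in[-\lambda,\lambda]^d$ to within $e^{-c_0\lambda}$ on $Q$.*

*Proof.* Call an error *negligible* if it decays exponentially in $\lambda$ for fixed $d,\eta$, uniformly in the other parameters. Put $\beta=\pi/(1+3\eta)$.

*One real variable.* Let $|s|\le(1+2\eta)\lambda$. We show that on $|t|\le1+2\eta$, up to negligible error,
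$$e^{ist}=\sum_{|\beta j|\le(1+3\eta)\lambda}a_je^{i\beta jt},\qquad|a_j|\le2.$$
Write $s=\beta j_0+s'$ with $|s'|\le\beta$. Extend $e^{is't}$ periodically from $|t|<\pi/\beta$, convolve with the Gaussian density of variance $1/\lambda$, and multiply by $e^{s'^2/(2\lambda)}$. On $|t|\le1+2\eta$ this changes the function by $O(e^{-\eta^2\lambda/2})$. The resulting Fourier coefficients are bounded by $2e^{-\beta^2j^2/(2\lambda)}$. Discard those with $|\beta j|>\eta\lambda/2$ and multiply by $e^{i\beta j_0t}$.

*One complex variable.* Let $\mathcal G=\beta\mathbb Z[i]\cap(1+3\eta)\lambda\Omega_1$. For large $\lambda$,
$$|\mathcal G|\le\big((1+7\eta)\,2\lambda/\pi\big)^2.$$
If $|\tau-1|\le\eta$, $z\in\Omega_1$ and $\zeta\in\lambda\Omega_1$, then $\tau z\in(1+2\eta)\Omega_1$ and $\zeta/\tau\in(1+2\eta)\lambda\Omega_1$. Apply the first step to both real coordinates of $\tau z$. It expresses $e^{i\operatorname{Re}(\zeta z)}$, up to negligible error, through the functions $e^{i\operatorname{Re}(\tau gz)}$, $g\in\mathcal G$, with coefficients bounded by $4$.

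*High frequencies.* Write $\xi\cdot x=\operatorname{Re}(\zeta^Tz)$ with $\zeta\in\lambda\Omega_n$. Fix a set $Z$ of at most $C\eta^{-2}$ complex numbers such that every number of modulus in $[\lambda/100,2\lambda]$ equals $\tau\zeta^*$ with $\zeta^*\in Z$ and $|\tau-1|\le\eta$.

Suppose $|\zeta_j|\ge\lambda/100$ for some $j$. Write $\zeta_j=\tau\zeta^*$ and use the second step, with this $\tau$, in all other coordinates. Up to negligible error, $e^{i\xi\cdot x}$ becomes a combination of the functions
$$e^{i\operatorname{Re}(\tau\,w^Tz)},\qquad w_j\in Z,\quad w_l\in\mathcal G\ (l\ne j),$$
with absolute coefficient sum at most $(C\lambda)^d$. The vectors $w$ lie in a set of size at most $n|Z||\mathcal G|^{n-1}$ that does not depend on $\xi$.

Since $|\tau w^Tz|\le2d\lambda$, each exponential is within $e^{-L}$ of its Taylor polynomial of degree $L=\lceil15d\lambda\rceil$. This is a polynomial in $w^Tz$ and its conjugate. By Theorem 3.1 in one rescaled complex variable, $\binom{L+2}2$ neurons for each $w$ reproduce these polynomials to any accuracy, simultaneously for all $\tau$. The total is bounded by (B.3).

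*Low frequencies.* If all $|\zeta_j|<\lambda/100$, then $|\xi\cdot x|\le d\lambda/100$. The Taylor polynomial of degree $L'=\lceil d\lambda/10\rceil$ then has negligible error. Theorem 3.1 handles all these waves with $\binom{L'+d}d\le(2\lambda/\pi)^d$ further neurons. ∎

*Proof of Theorem 3.4.* For the lower bound, let $M=\lceil m^{1/d}/2\rceil$. The span of the functions $e^{i\pi l\cdot x}$ with $l\in\mathbb Z^d$ and $|l|_\infty\le M$ has dimension greater than $m$. It therefore contains some $f\ne0$ with $\sigma(f)=0$. Bernstein's inequality gives $\|f\|_{C^k}\le(\pi M)^k\|f\|$, so $e_\phi(m,n,k)\ge(\pi M)^{-k}$.

For the upper bound, fix $\eta\le1/100$ and $\theta\in[1,\pi/2)$. We use the change of variables of Kosloff and Tal-Ezer [12],
$$X(t)=\theta^{-1}\arcsin(\sin\theta\cos t).$$
It is smooth, even and $2\pi$-periodic, maps onto $[-1,1]$, and satisfies $|X'|\le1/\theta$.

Let $\mathcal E_M$ denote the error of best trigonometric approximation of degree $M$. Favard's theorem [13, Chapter 7] states that $\mathcal E_M(G)\le\frac\pi2M^{-k}\|G^{(k)}\|$. The best approximant of $G^{(k)}$ has mean at most $\mathcal E_M(G^{(k)})$ in modulus. Subtracting from $G$ a $k$-fold primitive of its mean-free part therefore gives
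$$\mathcal E_M(G)\le\pi M^{-k}\mathcal E_M(G^{(k)}).$$
If $G=g\circ X$ with $\|g\|_{C^k}\le1$, then $G^{(k)}=(X')^k\,g^{(k)}\circ X+R$, where $\|R'\|$ is bounded in terms of $k$ and $\theta$. Hence $\mathcal E_M(G)\le2\pi(\theta M)^{-k}$ for large $M$, uniformly in $g$.

Put $M'=\lceil(1+\eta)M\rceil$ and $\lambda=\theta M'$. Convolution with $(M'F_{M'}-MF_M)/(M'-M)$ reproduces degree $M$ and has norm at most $3/\eta$. Apply it to $f(X(t_1),\dots,X(t_d))$ in every variable, where $\|f\|_{C^k}\le1$. By (B.1), the error for large $M$ is at most
$$(C/\eta)^d(1+2\eta)^k\lambda^{-k}.\tag{B.4}$$

The approximant is a combination of products $\prod_i\cos(j_it_i)$ with $j_i<M'$. Its coefficients are linear in $f$ and bounded by $2^d\|f\|$. With $x=X(t)$ and the Chebyshev polynomial $T_j$,
$$\cos(jt)=T_j\big(\sin(\theta x)/\sin\theta\big).$$
The right side is a trigonometric polynomial of degree $j$ in $\theta x$, bounded on $\mathbb R$ by $\cot(\theta/2)^j$. So the approximant is a sum of plane waves with frequencies in $[-\lambda,\lambda]^d$ and absolute coefficient sum at most $(CM)^{2d}\cot(\theta/2)^{dM'}$.

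Choose $\theta$ so close to $\pi/2$ that this sum is at most $e^{c_0\lambda/2}$ for large $M$. Replacing each wave by its network from Lemma B.3 adds an error $o(\lambda^{-k})$. The output weights are linear in $f$ and continuous for $\|\cdot\|$. The ratio of successive values of $\lambda$ tends to one, so (B.3) and (B.4) give
$$\limsup_m\kappa_m\le\frac2\pi(1+7\eta)(1+2\eta)\,(Cd^3\eta^{-2})^{1/d}\,(C/\eta)^{d/k}.$$
Taking $\eta=\frac1{100}\max\{1/d,d/k\}$ completes the proof. ∎

## C Postponed proofs for continuous weight selection

Here $d\ge2$ is arbitrary and $\varepsilon\le1/2$. For real functions $f_1,\dots,f_N$ on $Q$, write $f_a=\sum_\nu a_\nu f_\nu$. We call them a *test system of degree $D$*, where $D\in\mathbb N$, if there are real polynomials $p_\nu$ of coordinatewise degree at most $D$ with $\int_Q|p_\nu|\le1$ and
$$a_\nu\int_Qf_ap_\nu>\varepsilon\qquad\text{whenever }a\in[-1,1]^N\text{ and }|a_\nu|=1.\tag{C.1}$$

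### C.1 Construction of test systems

**Lemma C.1.** *Let $g_\nu\ge0$ be continuous with $\sum_\nu g_\nu\le1$. Suppose that $g_\nu\ge0.98$ within Euclidean distance $\rho$ of a point $y_\nu\in Q$. Then the functions $2\varepsilon g_\nu$ form a test system of degree at most $C(1+\sqrt d/\rho)$.*

*Proof.* For odd $q$, the function $v(t)=(T_q(t/2)/t)^4$ is a polynomial, and $|T_q(t/2)|=|\sin(q\arcsin(t/2))|$ for $|t|\le2$. Thus $v(t)\le\min\{q^4,t^{-4}\}$ there, and $v(t)\ge(q/\pi)^4$ for $|t|\le1/q$. For $y\in[-1,1]$ this gives
$$\int_{-1}^1v(x-y)\,dx\ge cq^3,\qquad\int_{-1}^1(x-y)^2v(x-y)\,dx\le Cq.$$
Let $p_\nu$ be the probability density on $Q$ proportional to $\prod_iv(x_i-y_{\nu,i})$. Its second moment about $y_\nu$ is at most $Cd/q^2$. For a suitable $q\le C(1+\sqrt d/\rho)$, it therefore has mass at least $0.99$ within distance $\rho$ of $y_\nu$. Then $\int g_\nu p_\nu\ge0.97$, and the left side of (C.1) is at least $2\varepsilon(2\cdot0.97-1)>\varepsilon$. ∎

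**Lemma C.2.** *For $k\in\mathbb N$ there is a $\pi\mathbb Z^d$-periodic $F\in C^k(\mathbb R^d;[0,1])$ such that*

- *$\|\partial^\alpha F\|\le3^{|\alpha|}$ for $|\alpha|\le k$;*
- *$F(x)\ge0.99$ for $|x|\le\sqrt k$;*
- *$F(x)=0$ if $\operatorname{dist}(x,\pi\mathbb Z^d)\ge43\sqrt k$.*

*Proof.* For $j\ge0$ put
$$S(x)=\sum_i\sin^2x_i,\qquad K=240k,\qquad s_j=K(3-2^{1-j}),\qquad\eta_j=e^{-5k2^j}.$$
Let $Y_j$ be a sum of independent binomial variables with parameters $8^j$ and $\sin^2x_i$, for $i=1,\dots,d$. Define
$$W_j(x)=\mathbb P\big(Y_j\le8^j(s_j+s_{j+1})/2\big).$$
This is a trigonometric polynomial of coordinatewise degree at most $2\cdot8^j$.

For $|t|\le1$ we have $\mathbb Ee^{tY_j}\le\exp(8^jS(t+t^2))$. Markov's inequality with $t=\pm2^{-j}/12$ gives
$$1-W_j\le\eta_j\ \text{ if }S\le s_j,\qquad W_j\le\eta_j\ \text{ if }S\ge s_{j+1}.$$
Indeed, in both cases the exponent is at most $8^j(3Kt^2-|t|K2^{-j-1})=-5k2^j$.

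The product $P_j=W_0\cdots W_j$ has coordinatewise degree at most $3\cdot8^j$. Distinguishing $S\le s_{j+1}$ from $S\ge s_{j+1}$ shows that
$$0\le P_j-P_{j+1}\le W_j(1-W_{j+1})\le\eta_j.$$
For $1\le|\alpha|\le k$, Bernstein's inequality now yields
$$\sum_j\|\partial^\alpha(P_j-P_{j+1})\|\le\sum_j\big(24\cdot8^je^{-5\cdot2^j}\big)^k<1.$$
Thus $F=\lim P_j$ exists in $C^k$, and $\|\partial^\alpha F\|\le2^{|\alpha|}+1\le3^{|\alpha|}$.

If $S\le K$, then $F\ge1-\sum_j\eta_j\ge0.99$. If $S\ge3K$, then $F=0$. It remains to use $\frac4{\pi^2}\operatorname{dist}(x,\pi\mathbb Z^d)^2\le S(x)\le|x|^2$. ∎

**Lemma C.3.** *Let $2\le k\le\infty$ and $\lambda>0$. There is a test system with $N\ge(c\gamma_k\lambda)^d$ and $D\le C(1+\gamma_k\lambda)$ such that*
$$\|\partial^\alpha f_a\|\le2\varepsilon(4\lambda)^{|\alpha|}\qquad(|\alpha|\le k,\ a\in[-1,1]^N).$$

*Proof.* A Euclidean ball of radius $r$ has volume at most $(5r/\sqrt d)^d$.

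If $k<d$, take $F$ from Lemma C.2, and let $\mathcal C\subset\mathbb R^d/\pi\mathbb Z^d$ be a maximal set with mutual distances greater than $86\sqrt k$. If $k\ge d$, take $F=1$ and let $\mathcal C$ be a single point. In both cases the translates $F(\cdot-y)$, $y\in\mathcal C$, have disjoint supports, and $|\mathcal C|\ge(c\gamma_k)^d$. In the first case the latter follows by comparing volumes.

Let $w$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has finite variance and spectrum in $[-1,1]$. For $R=C\sqrt d$, Chebyshev's inequality shows that $G=\mathbf 1_{\{|x|<R\}}*w^{\otimes d}$ is at least $0.99$ on $|x|\le\sqrt d$.

Averaging over translations of $\mathcal C$, we may assume that $\lambda Q$ contains at least $|\mathcal C|(2\lambda/\pi)^d$ points of $\mathcal C+\pi\mathbb Z^d$. Within each coset, keep a maximal $2R$-separated subset of these points. A ball of radius $2R$ contains at most $C^d$ points of a coset, so the retained set $Y$ has at least $(c\gamma_k\lambda)^d$ elements. For $y\in Y$ put
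$$g_y(x)=F(\lambda x-y)\,G(\lambda x-y).$$

Within one coset, $\sum a_yG(\cdot-y)$ is bounded by one and has spectrum in $[-1,1]^d$. By Bernstein's inequality, all its derivatives are bounded by one. The factor $F(\cdot-y)$ is common to the coset, and different cosets give disjoint supports. The Leibniz rule therefore gives $\|\partial^\alpha\sum a_yg_y\|\le(4\lambda)^{|\alpha|}$. Lemma C.1 applies with centres $y/\lambda$ and $\rho=\sqrt{\min\{k,d\}}/\lambda$. ∎

**Proposition C.4.** *There is a test system with $N\ge(c\Lambda)^d$, $D\le C\Lambda$ and $\|f_a\|_{C^k}\le1$ for all $a\in[-1,1]^N$.*

*Proof.* It suffices to treat the larger of the two terms in (2.1).

*First term, $k\ge2$.* Use Lemma C.3 with $\lambda=\frac14(2\varepsilon)^{-1/k}$.

*First term, $k=1$.* Mollifying $\min\{1,(3-|x|_1)_+\}$ gives a smooth $g$ with values in $[0,1]$ and $\|\partial_ig\|\le1$, which equals one for $|x|_1\le1$ and vanishes for $|x|_1\ge4$. A maximal set of points $y_\nu\in Q$ with mutual $\ell^1$-distances greater than $16\varepsilon$ has at least $d!/(16\varepsilon)^d$ elements. The functions $g_\nu(x)=g((x-y_\nu)/(2\varepsilon))$ have disjoint supports. Apply Lemma C.1 with $\rho=2\varepsilon/\sqrt d$.

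*Second term.* Put $u=\ln(1/\varepsilon)/d$ and $q=\lfloor\omega(u)/5\rfloor$. Let $\ell_\nu$, $\nu\in\{0,\dots,q\}^d$, be the tensor Legendre polynomials, orthonormal for $2^{-d}dx$. Then $f_\nu=2\varepsilon\ell_\nu$ and $p_\nu=2^{-d}\ell_\nu$ satisfy (C.1), with $N=(q+1)^d\ge(\omega(u)/5)^d$.

The norm bound is clear for $q=0$. For $q\ge1$, use $\|\ell_\nu\|\le(2q+1)^{d/2}$ and Markov's inequality $\|\partial_ip\|\le q^2\|p\|$. Derivatives of order greater than $qd$ vanish, so
$$\|f_a\|_{C^k}\le2\varepsilon(q+1)^d(2q+1)^{d/2}q^{2qd}\le\varepsilon(q+1)^{5qd}\le\varepsilon e^{du}=1.\qquad∎$$

### C.2 Proof of Theorem 4.1

Take the system from Proposition C.4 and suppose that $2m<N$. As in [11], the Borsuk–Ulam theorem gives a point $a$ on the boundary of $[-1,1]^N$ with $\mathcal A(f_a)=\mathcal A(-f_a)$. One function is then within $\varepsilon$ of both $f_a$ and $-f_a$, so $\|f_a\|\le\varepsilon$. This contradicts (C.1). Hence $m\ge N/2$. ∎

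## D Postponed proofs for unrestricted weight selection

### D.1 Moments of ridge functions on the cube

We use Warren's theorem [14]: $N$ real polynomials of degree at most $r$ in $V\le N$ variables realize at most $(4erN/V)^V$ sign vectors in $\{\pm1\}^N$.

**Lemma D.1.** *Let $d\ge4$, and let $f_1,\dots,f_N$ be a test system of degree $D$. Suppose that each $f_a$ with $a\in\{\pm1\}^N$ is within $\varepsilon$ of a sum $\sum_{j=1}^mg_j(H_jx)$, with $H_j\in\mathbb R^{2\times d}$ and locally bounded Borel functions $g_j:\mathbb R^2\to\mathbb R$, all of which may depend on $a$. Then*
$$N\le8P,\qquad P=m\,2^d(dD+1)^2.$$

*Proof.* We may assume $P\le N$. If $G$ is the sum approximating $f_a$, then the moment vector $(\int_QGp_\nu)_\nu$ has strict signs $a$. These signs survive small $L^1$-perturbations of $G$. We may therefore first make each $g_j$ continuous, by density in $L^1$ of the image measure under $H_j$. We then perturb $H_j$ so that none of its columns vanishes.

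*Step 1: a linear space containing the moments.* Let $p$ have coordinatewise degree at most $D$. If all $\xi_i\ne0$, repeated integration by parts gives
$$\int_Qp(x)e^{\xi\cdot x}dx=(\xi_1\cdots\xi_d)^{-D-1}\sum_{v\in\{\pm1\}^d}e^{v\cdot\xi}(R_vp)(\xi),\tag{D.1}$$
where $R_vp$ depends linearly on $p$ and is a polynomial of coordinatewise degree at most $D$.

For $y\in\mathbb R^2$, the polynomial $y\mapsto(R_vp)(H_j^Ty)$ has at most $(dD+1)^2$ coefficients. Let $B(H)\in\mathbb R^{N\times P}$ list in row $\nu$ all these coefficients for $p=p_\nu$, over all $v$ and $j$, padded with zeros. Its entries are polynomials of degree at most $dD$ in the $V=2dm$ entries of $H=(H_1,\dots,H_m)$.

Suppose $u^TB(H)=0$ and put $p=\sum u_\nu p_\nu$. By (D.1), the image of the measure $\mathbf 1_Qp\,dx$ under $H_j$ has a Laplace transform that vanishes off finitely many lines. This image measure is therefore zero for every $j$, and $\int_QGp=0$. Thus the moment vector of $G$ is orthogonal to $\ker B(H)^T$, so it lies in the range of $B(H)$.

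*Step 2: counting signs.* Write $B=B(H)$. The polyhedron
$$\{y\in\operatorname{ran}B:\ a_\nu y_\nu\ge1\text{ for all }\nu\}$$
is non-empty and contains no line, so it has a vertex. Hence there are a row set $I$ and a column set $J$, both of size $\operatorname{rank}B$, such that $B_{IJ}$ is invertible and $B_{\cdot J}B_{IJ}^{-1}a_I$ has signs $a$. Equivalently, $a$ is the sign vector of
$$\det(B_{IJ})\,B_{\cdot J}\operatorname{adj}(B_{IJ})\,a_I.$$
For fixed $(I,J,a_I)$, this vector consists of $N$ polynomials in $H$ of degree at most $2PdD$. There are at most $(4eN/P)^P$ such triples. Since $V,D\le P\le N$, Warren's theorem gives
$$2^N\le(4eN/P)^P(4eN^3)^V.$$

By (C.1), the $p_\nu$ are linearly independent, so $N\le(D+1)^d\le e^{dD}$. Therefore
$$V\ln(4eN^3)\le6dm(1+dD)\le P.$$
With $t=N/P\ge1$ we obtain $2^t\le4e^2t$, which forces $t<8$. ∎

### D.2 Proof of Theorem 4.2

The real part of a network with $m$ neurons is a sum of the kind considered in Lemma D.1. With the system from Proposition C.4, and using $d\le2(d-2)$, we get
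$$m\ge\frac{(c\Lambda)^d}{8\cdot2^d(Cd\Lambda)^2}\ge(c'\Lambda)^{d-2}$$
for an absolute $c'>0$.

For the exponential bound, let $b$ be a large absolute integer and put $s=\lfloor d/b\rfloor$. We may assume $s\ge4$, since otherwise $n$ is bounded. Apply Lemma C.3 in dimension $s$, with smoothness $\infty$ and $\lambda=b/4$. This gives a test system with $N\ge(cb)^s$, $D\le Cb$ and $\|\partial^\alpha f_a\|\le b^{|\alpha|}$ for all $\alpha$.

Choose $s$ disjoint blocks of $b$ coordinates in $Q$, and evaluate $f_a$ at the block averages. The resulting function on $Q$ has all derivatives bounded by one. Restrict its approximating network to the points that are constant on each block and zero in the remaining coordinates. The real part of this restriction is a sum of $m$ bivariate ridge functions within $\varepsilon$ of $f_a$. By Lemma D.1,
$$m\ge\frac{(cb)^s}{8\cdot2^s(Cbs)^2}.$$
Fixing $b$ with $cb\ge8$ gives $m\ge c'2^s$, as required. ∎

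### D.3 Proof of Theorem 4.3

As in [3], we take the admissible activation constructed in the proof of [1, Theorem 4.2]. Its translates $\phi(\cdot+3l)$, $l\in\mathbb N$, are dense in $C(\Omega_1;\mathbb C)$. By (B.2), $f$ is within $\varepsilon/2$ of some $p\in\Pi_L$ with $L\le Cd\Lambda$.

Let $w=(1,w')$ and $r+s\le L$. The expression $(w^Tz)^r(\overline{w^Tz})^s$ is a polynomial of total degree at most $L$ in $w'$ and $\overline{w'}$. Its coefficients are positive multiples of the monomials $z^\alpha\bar z^\beta$ with $|\alpha|=r$ and $|\beta|=s$, and each such monomial occurs.

The grid $\{l\in\mathbb N_0^{d-2}:|l|\le L\}\subset\mathbb C^{n-1}$ is unisolvent for total degree $L$. Every coefficient is therefore a fixed linear combination of the values on this grid. Consequently $p(z)=\sum_jg_j(w_j^Tz)$ with continuous $g_j$, and the number of terms is
$$\binom{L+d-2}{d-2}\le(C\Lambda)^{d-2}.$$
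Rescale each $w_j$ so that $w_j^T\Omega_n\subset\Omega_1$. Approximating each rescaled $g_j$ closely enough by a translate of $\phi$ completes the proof. ∎
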